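# THE GRAPHS ON WHICH PERFECT COORDINATION IS STABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized policy is perfectly coordinated when every pair of neighbours disagrees as rarely as its two action probabilities allow. On a cycle, this forces volatile totals only if many consecutive individuals have similar probabilities. We ask on which graphs this local obstruction is the only one, and we answer the question for every class of bounded degree. Excluding the obstruction guarantees bounded normalized variance exactly when the class has subexponential growth. It guarantees Bernstein tails exactly when growth is linear, and tails with stretched exponent $1/k$ exactly when balls of radius $r$ have $O(r^k)$ vertices. If the randomized probabilities stay away from zero and one, bounded variance and Bernstein tails become equivalent, and both hold exactly on amenable classes, which include trees and planar graphs. Every upper bound comes from one sampling scheme, which keeps all marginals and attains all edge floors on an arbitrary graph. The lower bounds apply to all joint distributions.

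## 1 INTRODUCTION

A lottery or a randomized classifier assigns each individual $i$ a probability $p_i$ of receiving an action $Z_i\in\{0,1\}$. Its operator can still decide how the draws depend on one another. Anonymous (2026) formulates this choice as a trade-off. Neighbours in a coordination graph should receive the same action, while counts, group rates and losses should fluctuate little. At one end of the trade-off lies *zero excess*, where every edge $ij$ disagrees with the smallest possible probability, $|p_i-p_j|$.

Zero excess has a visible cost when neighbouring probabilities are close. For example, a connected set of people with one common probability must all receive the same action. Theorem 1 of Anonymous (2026) implies that on a cycle, large clusters of similar probabilities are the only source of instability. For other graphs, that paper provides a one-sided test based on exact ties. Its block and Gaussian designs have certified variances and tails, but they generally incur excess.

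Existing work does not say whether a policy without such clusters can be implemented stably. Local coordination is known to be possible exactly on hyperfinite graph families (Hutchcroft et al., 2026; Peretz & Kraizberg, 2026), but these results concern fair coins and allow a small fraction of edges to fail. Dependent rounding combines exact constraints with concentration (Chekuri et al., 2010; Bansal, 2019), but under structural conditions that zero excess does not supply.

Our aim is to identify the graphs on which the absence of local clusters suffices. A binary tree with $n$ vertices shows that the answer cannot be read from edge correlations. Let the log odds change by $2g$ across every edge. If they alternate with depth, the optimal stability cost is bounded in $n$. If they decrease with depth, it is at least $n^{1-3g}/2$. The two placements force the same correlation on every edge (Section 5).

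We make three contributions. First, for arbitrary probabilities, we show that volume growth determines both whether variance stays bounded and the exact order of the attainable tails (Section 3.1). Second, for probabilities bounded away from zero and one, we show that amenability determines both (Section 3.2). Third, we construct zero-excess implementations with explicit caps on arbitrary graphs (Section 4). They also extend the cycle score of Anonymous (2026) to all graphs, with a loss controlled by one geometric parameter (Section 3.3).

## 2 ZERO EXCESS AND LOCAL MASS

We use the model of Anonymous (2026). Let $G=(V,E)$ be a finite graph and $\mathbf p\in[0,1]^V$ a placement of probabilities. Write $q_i=1-p_i$, $v_i=p_iq_i$ and $s^2=\sum_i v_i$, and assume $s^2>0$. An *implementation* $P$ is a distribution of $Z\in\{0,1\}^V$ with $\mathbb EZ=\mathbf p$. It has zero excess exactly when

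$$Z_i\le Z_j\ \text{ almost surely, whenever } ij\in E \text{ and } p_i\le p_j. \tag{1}$$

Edge weights play no role in (1). For $a\in\mathbb R^V$, put $T_a=\sum_i a_i(Z_i-p_i)$ and $S_a=\sum_i a_i^2v_i$. The stability of $P$ and the zero-excess cost are

$$\Lambda(P)=\frac1{s^2}\max_{\|a\|_\infty\le1}\operatorname{Var}(T_a),\qquad K_{G,\mathbf p}(0)=\min\{\Lambda(P):P\text{ satisfies (1)}\}.$$

A vertex with $p_i\in\{0,1\}$ satisfies (1) automatically, so only the randomized set $R=\{i:0<p_i<1\}$ matters. For $i\in R$ let $\eta_i=\log(p_i/q_i)$. Give each edge of $G[R]$ the length $\ell_{ij}=|\eta_i-\eta_j|/2$. Let $d$ be the resulting shortest-path distance on $R$, infinite between components. Ordinary graph distance in $G$ is written $\operatorname{dist}$.

Short distances force correlation. Lemma 4 of Anonymous (2026), whose proof works on any graph (Appendix A.1), shows that at zero excess

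$$d(i,j)\le\tfrac14\quad\Longrightarrow\quad\operatorname{Cov}(Z_i,Z_j)\ge\tfrac12\sqrt{v_iv_j}. \tag{2}$$

We therefore measure the local obstruction by counting nearby vertices.

**Definition 1** (Local mass). The local mass of a placement is $m(\mathbf p)=\max_{i\in R}|\{j\in R:d(i,j)\le1\}|$.

Throughout, $\mathcal G$ is a class of finite graphs with degrees at most $\Delta\ge1$. Its *growth function* $N(r)$ is the largest number of vertices in a graph ball of radius $r$ in any member of $\mathcal G$. If $m(\mathbf p)\le m$, every simple path with $m$ edges in $G[R]$ has length greater than one. Hence

$$d(i,j)\le r\quad\Longrightarrow\quad\operatorname{dist}(i,j)<m(r+1). \tag{3}$$

Bounded local mass is necessary for the guarantee that bounded blocks provide, namely $\operatorname{Var}(T_a)\le\kappa S_a$ for all $a$. Indeed, take $a_i=v_i^{-1/2}$ on a $d$-ball of radius $1/8$ and zero elsewhere. By (2), the ball has at most $2\kappa$ vertices. The path argument behind (3) then gives $m(\mathbf p)\le N(16\kappa)$. Our question is when this necessary condition is sufficient. We ask it for tails as well as for variance.

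**Definition 2** (Tails of order $k$). Let $k\ge1$ be real. An implementation has tails of order $k$ with cap $\kappa$ if, for all $\|a\|_\infty\le1$ and $u>0$,

$$\mathbb P\{|T_a|>u\}\le2\exp\Big\{-\frac1\kappa\min\Big(\frac{u^2}{S_a},\,u^{1/k}\Big)\Big\}. \tag{4}$$

We read $u^2/0$ as $\infty$. Up to an absolute factor in the cap, order one is the Bernstein bound that Anonymous (2026) proves for blocks and Gaussian designs.

**Definition 3** (Stable and concentrated classes). The class $\mathcal G$ is *stable* if for every $m$ there is a $\kappa$ such that $K_{G,\mathbf p}(0)\le\kappa$ whenever $G\in\mathcal G$ and $m(\mathbf p)\le m$. It is *$k$-concentrated* if for every $m$ there is a $\kappa$ such that each such pair has a zero-excess implementation satisfying (4).

Either property holds *under overlap* if, for every $\varepsilon\in(0,1/2]$, it holds for the placements with all $p_i\in[\varepsilon,1-\varepsilon]\cup\{0,1\}$. The cap may then depend on $\varepsilon$.

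Overlap covers any policy with a fixed finite menu of probabilities, such as an equalized-odds postprocessor.

## 3 WHAT DETERMINES STABILITY AT ZERO EXCESS

We classify graphs first for arbitrary probabilities and then under overlap. We finish with an estimate for an individual placement.

### 3.1 Growth decides for arbitrary probabilities

**Theorem 1** (Growth determines variance and tails). *Let $\mathcal G$ have bounded degree.*

*(a) $\mathcal G$ is stable if and only if $r^{-1}\log N(r)\to0$ as $r\to\infty$.*

*(b) For every real $k\ge1$, $\mathcal G$ is $k$-concentrated if and only if $N(r)=O(r^k)$.*

On square grids, for instance, bounded local mass guarantees bounded variance and large-deviation tails of the form $\exp(-c\sqrt u)$. No implementation can guarantee a larger power of $u$.

Both obstructions come from a cone of probabilities around a vertex $o$. If probabilities decrease away from $o$, then $Z_o=0$ switches off the whole cone. This produces a large variance when volume grows faster than the probabilities decay. If probabilities increase away from $o$, then $Z_o=1$ switches on the whole cone. For a cone of radius $r$, this event has probability $e^{-O(r)}$ and changes the count by an amount of order $N(r)$. The theorem says that a class that escapes these two obstructions has no others. Appendix A.2 contains the proof.

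### 3.2 Amenability decides under overlap

Both cones use probabilities that approach zero. Once these are excluded, a weaker geometric condition takes over.

**Definition 4** (Amenability). The class $\mathcal G$ is *amenable* if for every $\delta>0$ there is a $b$ with the following property. Every nonempty induced subgraph of a member of $\mathcal G$ contains a nonempty set $F$, with $|F|\le b$, that is left by at most $\delta|F|$ edges of that subgraph.

This is the uniform local amenability of Brodzki et al. (2013), which Elek (2021) showed to be equivalent to Yu's property A. Planar graphs of bounded degree satisfy it by the separator theorem (Lipton & Tarjan, 1979). Expander families do not.

**Theorem 2** (Amenability determines both guarantees under overlap). *For a class $\mathcal G$ of bounded degree, the following are equivalent:*

*(i) $\mathcal G$ is amenable;*

*(ii) $\mathcal G$ is $1$-concentrated under overlap;*

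*(iii) $\mathcal G$ is stable under overlap.*

Thus the hierarchy of Theorem 1 collapses under overlap. If variance can always be controlled on a class, then Bernstein tails are also available, still at zero excess. The implication from (iii) to (i) uses only covariances and makes no assumption about how the decisions are generated. Appendix A.3 contains the proof.

### 3.3 The coordination-cost score on an arbitrary graph

The score of Anonymous (2026) can be defined on any graph:

$$\Psi(\mathbf p)=\frac1{s^2}\sum_{i,j\in R}\sqrt{v_iv_j}\,e^{-d(i,j)}.$$

Choose a maximal set $X\subseteq R$ whose pairwise $d$-distances exceed $1/8$, and put

$$\Gamma=\max_{x\in X}\sum_{y\in X}e^{-d(x,y)/2}.$$

A cluster of equal probabilities contains at most one point of $X$, so $\Gamma$ can be small even when the local mass is large.

**Theorem 3** (The score on every graph). *For every finite graph $G$ and every placement $\mathbf p$,*

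$$\frac{\Psi(\mathbf p)}{3\Gamma}\le K_{G,\mathbf p}(0)\le2\Gamma^2\,\Psi(\mathbf p).$$

No degree bound is needed. On a cycle, $\Gamma\le1+2\sum_{l\ge1}e^{-l/16}\le33$, which recovers the known cycle theorem with worse constants. Section 5 applies the result to grids and shows that the lower bound must depend on the geometry. Appendix A.4 contains the proof.

## 4 ZERO-EXCESS IMPLEMENTATIONS WITH EXPLICIT CAPS

Independent blocks incur excess at their boundaries. We avoid this by using different sets to assign the two actions. A set that assigns one is closed under moving to a neighbour of higher probability, and a set that assigns zero is closed in the opposite direction. The sets arrive in random order, as in the dead leaves model of Matheron (1968).

**Leaf systems.** A *leaf system* consists of a finite index set $X$ and functions $f_x^0,f_x^1:R\to[0,\infty)$, for $x\in X$, with two properties. First, for every edge $ij$ of $G[R]$ with $p_i\le p_j$,

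$$f_x^1(i)\le f_x^1(j),\qquad f_x^0(i)\ge f_x^0(j). \tag{5}$$

Second, there are rates $\lambda_i>0$ such that

$$\sum_xf_x^1(i)=\lambda_ip_i,\qquad\sum_xf_x^0(i)=\lambda_iq_i. \tag{6}$$

A *leaf* is a triple $(x,\sigma,\xi)\in X\times\{0,1\}\times(0,\max f]$. It has colour $\sigma$ and covers the set $A=\{i:f_x^\sigma(i)\ge\xi\}$. Draw leaves independently and uniformly, and let $Z_i$ be the colour of the first leaf that covers $i$.

**Proposition 4** (Exactness). *Every leaf system gives an implementation with marginals $\mathbf p$ and zero excess.*

Leaves that cover no undecided vertex can be skipped. If $U$ is the undecided set, choose $(x,\sigma)$ with probability proportional to $\max_{i\in U}f_x^\sigma(i)$, and choose $\xi$ uniformly below that maximum. A draw then takes at most $|R|$ rounds.

**Exponential leaves.** Let $X\subseteq R$ meet every component of $G[R]$, and set

$$f_x^1(i)=e^{\eta_i/2-d(i,x)},\qquad f_x^0(i)=e^{-\eta_i/2-d(i,x)}. \tag{7}$$

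Across an edge with $p_i\le p_j$, the distance to $x$ changes by at most $(\eta_j-\eta_i)/2$, which gives (5). Condition (6) holds with $\lambda_i=v_i^{-1/2}\sum_xe^{-d(i,x)}$. Thus (7) is a leaf system on every graph, and it needs no calibration. Write

$$\mu_i(x)=\frac{e^{-d(i,x)}}{\sum_{y\in X}e^{-d(i,y)}},\qquad\chi(t)=\max_{i\in R}\sum_{j\in R}e^{-t\,d(i,j)}.$$

**Proposition 5** (Guarantees for exponential leaves). *Under (7), for all $i,j\in R$,*

$$0\le\operatorname{Corr}(Z_i,Z_j)\le\sum_{x\in X}\sqrt{\mu_i(x)\mu_j(x)}. \tag{8}$$

*If $X=R$, then $\operatorname{Var}(T_a)\le\chi(1/2)^2S_a$ for all $a$. If, in addition, every $d$-ball of radius $r\ge0$ has at most $D(r+1)^k$ vertices, then the tails have order $k$ with cap $\max\{112\chi(1/4)^2,32D\}$.*

**Tapered blocks.** Under overlap, leaves can be confined to bounded blocks. We lower the functions $f_x^\sigma$ gradually towards the block boundary and recalibrate each vertex separately.

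**Proposition 6** (Guarantees for tapered blocks). *Suppose $p_i\in[\varepsilon,1-\varepsilon]$ for all $i\in R$. Let $\Pi$ be a random partition of $R$ into blocks of size at most $b$. Suppose that for each $i$, with probability at least $1-\varepsilon$, the block of $i$ contains $\{j:d(i,j)<2/\varepsilon\}$. Then some zero-excess implementation satisfies $\operatorname{Var}(T_a)\le bS_a$ for all $a$ and has tails of order one with cap $48b$.*

This is the variance certificate of ordinary blocks of size $b$, with the excess removed. Appendix B proves the three propositions.

## 5 EXAMPLES

Table 1 applies Theorems 1 and 2 to familiar classes.

**Table 1:** Guarantees at zero excess for all placements of bounded local mass. Every class has bounded degree.

| Class | Bounded $\Lambda$, arbitrary $\mathbf p$ | Least tail order, arbitrary $\mathbf p$ | Under overlap |
|---|---|---|---|
| Cycles, strips of fixed width | yes | $1$ | Bernstein tails |
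| $k$-dimensional grids | yes | $k$ | Bernstein tails |
| Binary trees, planar graphs with $\Delta\ge3$ | no | none | Bernstein tails |
| Expanders | no | none | $\Lambda$ unbounded |

**Two placements on a tree.** Take a complete binary tree with $n$ vertices and fix $g\in(0,1/3)$. In the first placement, $\eta_i=\pm g$ according to the parity of the depth. In the second, $\eta_i=-2g\operatorname{depth}(i)$. Both have $d=g\operatorname{dist}$, so they share every log-odds distance.

By Theorem 2, the first has cost bounded in terms of $g$ alone. For the second, inequality (9) in Appendix A.2 gives

$$K_{G,\mathbf p}(0)\ge\sum_ip_i\ge\tfrac12ne^{-2g\log_2n}\ge\tfrac12n^{1-3g}.$$

The first placement also has $\Psi\ge n^{1-3g}$, because its variances are equal and its distances are at most $2g\log_2n$. The score alone can therefore overestimate the cost by a polynomial factor.

**Grids.** Let $G$ be the grid $\{1,\dots,n\}^k$ with every vertex randomized. Suppose all edge lengths lie in $[g,\rho g]$, where $0<g\le1$. Then

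$$K_{G,\mathbf p}(0)=\Theta\big(\min\{n,1/g\}^k\big),$$

with constants depending only on $k$ and $\rho$.

To see this, note that $g\operatorname{dist}\le d\le\rho g\operatorname{dist}$. Packing in $(\mathbb R^k,\|\cdot\|_1)$ leaves at most $(1+16\rho r)^k$ points of the set $X$ of Section 3.3 in a $d$-ball of radius $r$. Hence $\Gamma=O(1)$. Since $\sqrt{v_j}\ge e^{-d(i,j)}\sqrt{v_i}$, and row sums bound the norm of a nonnegative symmetric matrix,

$$\min_i\sum_je^{-2d(i,j)}\le\Psi(\mathbf p)\le\max_i\sum_je^{-d(i,j)}.$$

Both sides have the stated order, and Theorem 3 applies.

## 6 RELATED WORK

The model, the log-odds distance and the score come from Anonymous (2026), whose cell argument we follow for the lower bound in Theorem 3.

The closest precedent for Theorem 2 is Hutchcroft et al. (2026). They show that fair actions computed from nearby independent inputs can agree on almost all edges exactly on hyperfinite families. Peretz & Kraizberg (2026) sharpen the quantitative loss in that theorem. We do not improve that loss. Our construction instead attains the exact floor on every edge with unequal marginals, and our converse replaces locality by a variance bound. Our condition is hereditary because a placement can make any set of vertices deterministic. The growth thresholds of Theorem 1 have no counterpart in those results.

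Sampling under (1) is rounding in an order polytope (Stanley, 1986). Matroid rounding obtains concentration from negative correlation (Chekuri et al., 2010), whereas (1) forces positive correlation. The method of Bansal (2019) needs the free dimension to remain a constant fraction of the number of fractional coordinates. This fails on faces where many coordinates have merged.

Several of our tools are borrowed. Coloured dead leaves and their covariances are classical (Matheron, 1968; Penrose, 2020). First-arrival couplings appear in Kleinberg & Tardos (2002) and Angel & Spinka (2019). The weights in (7) resemble the exponential shifts of Miller et al. (2013), and tapering a padded partition is standard in Lipschitz extension (Lee & Naor, 2005). The new step is to shape the two colours separately so that (5) and (6) hold together. Our tail proof uses an exponential supermartingale in the manner of Freedman (1975). Appendix A.3 uses a partition lemma of Romero et al. (2019), also used by Elek (2021), and adapts the trace argument of Arora et al. (2015).

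## 7 CONCLUSION

Whether a local check certifies stable perfect coordination depends on the large-scale geometry of the graph. Growth decides when probabilities may approach zero or one, and amenability decides when they may not. The classification assumes bounded degree and does not treat a fixed number of places. The constants are not optimized, the partitions in Theorem 2 come from an existence argument, and we have not evaluated the samplers on data.

## GUIDE TO THE APPENDIX

Appendix A derives the theorems from Propositions 4–6. Appendix B proves those propositions and does not use Appendix A.

| Statement | Appendix |
|---|---|
| Forced covariance (2) | A.1 |
| Theorems 1, 2 and 3 | A.2, A.3 and A.4 |
| Proposition 4 | B.1 |
| Tail bound for leaf systems | B.2 |
| Propositions 5 and 6 | B.3 and B.4 |

## A PROOFS FOR SECTIONS 2 AND 3

### A.1 Forced covariance

We repeat the argument of Anonymous (2026) to confirm that (2) needs no cycle. Take a path of length $L\le1/4$ from $i$ to $j$, and interpolate $\eta$ linearly along its edges. The total variation of $\eta$ is $2L$. Since $|d\log v/d\eta|\le1$, averaging the bounds from the two ends gives $v\le e^L\sqrt{v_iv_j}$ along the path.

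Now $dp/d\eta=v$, so zero excess and a union bound give $\mathbb P(Z_i\ne Z_j)\le2Le^L\sqrt{v_iv_j}\le\sqrt{v_iv_j}$. Therefore

$$2\operatorname{Cov}(Z_i,Z_j)=v_i+v_j+(p_i-p_j)^2-\mathbb P(Z_i\ne Z_j)\ge\sqrt{v_iv_j}.$$

### A.2 Proof of Theorem 1

**Sufficiency.** Let $m(\mathbf p)\le m$ and use exponential leaves with $X=R$. By (3),

$$\chi(t)\le\sum_{r=0}^\infty N(m(r+2))\,e^{-tr}.$$

Under subexponential growth this series converges for every $t>0$. It does not depend on $G$ or $\mathbf p$, so Proposition 5 gives stability.

If $N(r)\le C_0(r+1)^k$, then (3) bounds the size of each $d$-ball of radius $r$ by $C_0(2m)^k(r+1)^k$. Proposition 5 gives tails of order $k$ with a cap depending only on $C_0$, $m$ and $k$.

**A height function.** Fix $G\in\mathcal G$, a vertex $o$ and an integer $r\ge0$. Let $O$ be the graph ball of radius $r$ about $o$. Choose a proper colouring $c:O\to\{0,\dots,\Delta\}$ of $G[O]$ with $c(o)=0$, and put

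$$h(i)=(\Delta+1)\operatorname{dist}(o,i)+c(i),\qquad h_*=(\Delta+1)(r+1).$$

Then $0\le h<h_*$, and adjacent vertices have different integer heights. Each $i\ne o$ has a neighbour of smaller height, namely any neighbour closer to $o$. In both placements below, $p_i=0$ outside $O$.

**Necessity in (a).** Fix $g>0$ and set $\eta_i=-2gh(i)$ on $O$. Every edge of $G[O]$ has length at least $g$, so $m(\mathbf p)\le N(1/g)$. Condition (1) forces $Z_i\le Z_o$ for all $i$, and $p_o=1/2$.

The count $Y=\sum_iZ_i$ thus vanishes with probability $1/2$. Cauchy–Schwarz gives $\mathbb EY^2\ge2(\mathbb EY)^2$, so $\operatorname{Var}Y\ge(\mathbb EY)^2$. Since $s^2\le\mathbb EY$,

$$K_{G,\mathbf p}(0)\ge\sum_ip_i. \tag{9}$$

The right side is at least $|O|e^{-2gh_*}/2$. If $\mathcal G$ is stable, there is consequently a constant $\kappa_g$ with

$$N(r)\le2\kappa_g\,e^{2g(\Delta+1)(r+1)}\quad\text{for all integers }r\ge0.$$

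As $g>0$ is arbitrary, growth is subexponential.

**Necessity in (b).** Set $\eta_i=3(h(i)-h_*)$ on $O$. Every edge of $G[O]$ has length at least $3/2$, so $m(\mathbf p)=1$. All probabilities are below $1/2$, and (1) forces $Z_i\ge Z_o$ on $O$. For $a=\mathbf 1_O$ and $u=|O|/2$, every zero-excess implementation therefore has

$$\mathbb P\{T_a>u\}\ge p_o\ge\tfrac12e^{-3h_*}.$$

Assume $|O|\ge2$. Since $S_a\le|O|/4$, we have $u^2/S_a\ge u\ge u^{1/k}$. Comparison with (4) gives

$$|O|\le2\kappa^k(3h_*+\log4)^k,$$

where $\kappa$ is the cap for $m=1$. Hence $N(r)=O(r^k)$. ∎

### A.3 Proof of Theorem 2

The following lemma is known (Romero et al., 2019; Elek, 2021). We include a proof for completeness.

**Lemma 7** (Random partitions). *If $\mathcal G$ is amenable and $\delta>0$, there is a $b$ such that every $G\in\mathcal G$ has a random partition into blocks of size at most $b$ that cuts each edge with probability at most $\delta$.*

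*Proof.* By the minimax theorem and continuity, it suffices to treat positive edge weights of total one and find a partition that cuts weight at most $\delta$. Make isolated vertices singletons. For every other vertex let $y_i$ be its largest incident weight, so that $\sum_iy_i\le2$.

Put $L=4\Delta/\delta$. Group vertices by the value of $\lfloor\zeta+L^{-1}\log y_i\rfloor$, with $\zeta$ uniform on $[0,1]$. An edge with $y_i\le y_j$ contributes expected cut weight at most $y_i\log(y_j/y_i)/L\le y_j/L$. Some choice of $\zeta$ therefore cuts weight at most $2\Delta/L=\delta/2$.

Within each group $S$, repeatedly remove a set supplied by Definition 4 with parameter $\delta'=\delta e^{-L}/4$. These sets have bounded size, and their removal cuts at most $\delta'|S|$ edges of $G[S]$. Each such edge has weight at most $e^L\min_{i\in S}y_i$. Over all groups, the additional cut weight is at most $2\delta'e^L=\delta/2$. ∎

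**(i) implies (ii).** Given $m$ and $\varepsilon$, let $r_0=m(2/\varepsilon+1)$ and apply Lemma 7 with $\delta=\varepsilon/N(r_0)$. A graph ball of radius $r_0$ has a spanning tree with fewer than $N(r_0)$ edges. It therefore lies in one block with probability at least $1-\varepsilon$. By (3), the restriction of the partition to $R$ satisfies the hypothesis of Proposition 6.

**(ii) implies (iii).** Integrating (4) with $k=1$ gives $\operatorname{Var}(T_a)\le2\kappa S_a+4\kappa^2$. Under overlap $s^2\ge\varepsilon/2$, so $\Lambda\le2\kappa+8\kappa^2/\varepsilon$.

**(iii) implies (i).** Fix $\delta\in(0,1)$ and put $\gamma=\delta^2/(16\Delta^2)$. Let $S$ be a nonempty vertex set of $G\in\mathcal G$. Take a proper colouring $c:S\to\{0,\dots,\Delta\}$ of $G[S]$. Set $\eta_i=\gamma c(i)/\Delta$ on $S$ and $p_i=0$ elsewhere.

On $S$ we have $p_i\in[1/2,3/4]$, so $s^2\ge3|S|/16$. Every edge of $G[S]$ has $|p_i-p_j|\le\gamma/4$ and length at least $\gamma/(2\Delta)$. Thus $m(\mathbf p)\le N(2\Delta/\gamma)$. By (iii), some zero-excess implementation has $\Lambda\le\kappa$, where $\kappa$ depends only on $\delta$ and $\mathcal G$.

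Let $C$ be its covariance matrix on $S$, so that $\operatorname{tr}C=s^2$. Every realization of $Z-\mathbf p$ lies in $[-1,1]^V$, whence

$$\operatorname{tr}C^2=\mathbb E\big[(Z-\mathbf p)^\top C(Z-\mathbf p)\big]\le\kappa s^2. \tag{10}$$

Let $\mathcal L$ be the Laplacian of $G[S]$, and let $M=I-\mathcal L/(2\Delta)$, whose spectrum lies in $[0,1]$. At zero excess,

$$\operatorname{tr}(C\mathcal L)=\sum_{ij\in E(G[S])}\operatorname{Var}(Z_i-Z_j)\le\frac{\Delta|S|}2\cdot\frac\gamma4\le2\Delta\gamma s^2.$$

Hence $\operatorname{tr}(CM)\ge(1-\gamma)s^2$.

As $\phi$ ranges over an orthonormal eigenbasis of $M$, the numbers $\phi^\top C\phi/s^2$ form a probability vector. Jensen's inequality gives $\operatorname{tr}(CM^t)\ge(1-\gamma)^ts^2$ for integers $t\ge1$. By Cauchy–Schwarz and (10),

$$\operatorname{tr}M^{2t}\ge\frac{(1-\gamma)^{2t}s^2}{\kappa}\ge\frac{3|S|}{16\kappa}(1-\gamma)^{2t}\ge|S|(1-2\gamma)^{2t},$$

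where $t$ is chosen large in terms of $\gamma$ and $\kappa$ only.

Some coordinate vector $e_o$ thus satisfies $\|M^te_o\|\ge(1-2\gamma)^t$. For some $l<t$, the nonzero vector $f=M^le_o$ then satisfies $\|Mf\|\ge(1-2\gamma)\|f\|$. It follows that $f^\top Mf\ge\|Mf\|^2\ge(1-4\gamma)\|f\|^2$, so $f^\top\mathcal Lf\le8\Delta\gamma\|f\|^2$. Another application of Cauchy–Schwarz gives

$$\sum_{ij\in E(G[S])}|f_i^2-f_j^2|\le\sqrt{f^\top\mathcal Lf}\,\sqrt{2\Delta\|f\|^2}\le\delta\|f\|^2.$$

The left side is the integral over $\xi>0$ of the number of edges leaving $F_\xi=\{i:f_i^2>\xi\}$. The right side is $\delta\int_0^\infty|F_\xi|\,d\xi$. Some nonempty $F_\xi$ is therefore left by at most $\delta|F_\xi|$ edges. It lies within graph distance $t$ of $o$, so Definition 4 holds with $b=N(t)$. ∎

### A.4 Proof of Theorem 3

Assign each $i\in R$ to a point $x(i)\in X$ with $d(i,x(i))\le1/8$. This partitions $R$ into cells of diameter at most $1/4$. Put

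$$W_x=\sum_{i:\,x(i)=x}\sqrt{v_i},\qquad Q=\sum_xW_x^2.$$

The symmetric matrices $(e^{-d(x,y)/2})$ and $(e^{-d(x,y)})$ on $X$ have row sums, and hence operator norms, at most $\Gamma$. Keeping only pairs within a cell gives the first inequality below, and the triangle inequality gives the second:

$$e^{-1/4}Q\le s^2\Psi(\mathbf p)\le e^{1/4}\sum_{x,y}W_xW_ye^{-d(x,y)}\le e^{1/4}\Gamma Q. \tag{11}$$

**Lower bound.** Let $P$ have zero excess. Give each cell an independent fair sign and average $\operatorname{Var}(T_a)$ over the resulting vectors $a$. Covariances between cells cancel, so (2) gives $s^2\Lambda(P)\ge Q/2$. Now use (11) and $2e^{1/4}<3$.

**Upper bound.** Use exponential leaves with centres $X$. The denominator of $\mu_i(x)$ is at least $e^{-1/8}$, so $\sqrt{\mu_i(x)}\le e^{1/8}e^{-d(x(i),x)/2}$. By (8) and (11),

$$s^2\Lambda\le\sum_x\Big(\sum_i\sqrt{v_i\mu_i(x)}\Big)^2\le e^{1/4}\Gamma^2Q\le e^{1/2}\Gamma^2s^2\Psi(\mathbf p).$$

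Since $e^{1/2}<2$, the theorem follows. ∎

## B PROOFS FOR SECTION 4

Let $\nu$ be the finite measure on leaves that is counting measure in $(x,\sigma)$ and Lebesgue measure in $\xi$. By (6),

$$\nu\{A\ni i\}=\lambda_i,\qquad\int_{A\ni i}(\sigma-p_i)\,d\nu=0,\qquad\int_{A\ni i}(\sigma-p_i)^2\,d\nu=\lambda_iv_i. \tag{12}$$

### B.1 Proof of Proposition 4 and a covariance bound

Since $\lambda_i>0$, every vertex is eventually covered. The first leaf covering $i$ has the law of a leaf conditioned to cover $i$, so (12) gives $\mathbb EZ_i=p_i$.

Suppose an edge with $p_i\le p_j$ had $Z_i=1$ and $Z_j=0$. By (5), the first leaf covering $i$ would also cover $j$, and the first leaf covering $j$ would also cover $i$. They would then be the same leaf, although their colours differ. This proves (1). ∎

To compute a covariance, consider the first leaf that meets $\{i,j\}$. If it covers only one of the two vertices, the other is decided by later independent leaves, and its centred decision has conditional mean zero. Therefore

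$$\operatorname{Cov}(Z_i,Z_j)=\frac{\int_{A\ni i,j}(\sigma-p_i)(\sigma-p_j)\,d\nu}{\nu\{A\cap\{i,j\}\ne\emptyset\}}.$$

This includes the case $i=j$. The integrand is nonnegative, and the denominator is at least $\max\{\lambda_i,\lambda_j\}$. Hence

$$0\le\operatorname{Cov}(Z_i,Z_j)\le\frac1{\sqrt{\lambda_i\lambda_j}}\int_{A\ni i,j}|\sigma-p_i|\,|\sigma-p_j|\,d\nu. \tag{13}$$

### B.2 A tail bound for leaf systems

This subsection supports the tail claims in Propositions 5 and 6. For a leaf of colour $\sigma$ that covers $A$, write $J_a=\sum_{i\in A}a_i(\sigma-p_i)$.

**Lemma 8** (Tails from one leaf). *Let $H\ge1$, $\beta>0$ and $k\ge1$. Suppose that for all $c\in[0,\infty)^R$ and $a\in[-1,1]^R$,*

$$\int\Big(\sum_{i\in A}c_i\Big)^2d\nu\le H\sum_i\lambda_ic_i^2,\qquad\int J_a^2\,e^{\beta|J_a|^{1/k}}d\nu\le H\sum_i\lambda_ia_i^2v_i. \tag{14}$$

*Then the implementation has tails of order $k$ with cap $\max\{16H,8/\beta\}$.*

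*Proof.* Fix $a$ with $S_a>0$. For $u<1$ the right side of (4) exceeds one, so assume $u\ge1$. Set

$$t=\min\Big\{\frac u{8HS_a},\ \frac\beta2(2u)^{1/k-1},\ \frac1{2H}\Big\}.$$

Then

$$\frac{tu}2\ge\min\Big\{\frac{u^2}{16HS_a},\ \frac{\beta u^{1/k}}8,\ \frac{u^{1/k}}{4H}\Big\}.$$

It thus suffices to prove $\mathbb P\{|T_a|>u\}\le2e^{-tu/2}$. This is trivial if $tu<1$, so assume $tu\ge1$.

For a real number $J$, let $\tilde J$ be its nearest point in $[-2u,2u]$. The choice of $t$ gives $2t|\tilde J|\le\beta|J|^{1/k}$. We claim that

$$e^{2t\tilde J}\le1+2tJ+4t^2J^2e^{\beta|J|^{1/k}}. \tag{15}$$

If $J\ge-2u$, use $e^y\le1+y+y^2e^{|y|}$ together with $\tilde J\le J$ and $|\tilde J|\le|J|$. If $J<-2u$, the left side is at most one, and the right side is at least one because $2t|J|\ge1$.

Put $c_i=4Ht^2a_i^2v_i$, so that $c_i\le1/(4H)$. Given an undecided set $U$ and a new leaf, let

$$J=\sum_{i\in A\cap U}a_i(\sigma-p_i),\qquad z=\sum_{i\in A\cap U}c_i.$$

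By (15) and $e^{-2z}\le1-2z+2z^2$,

$$e^{t\tilde J-z}\le\tfrac12\big(e^{2t\tilde J}+e^{-2z}\big)\le1+tJ+2t^2J^2e^{\beta|J|^{1/k}}-z+z^2.$$

Integrate, applying (12) and (14) to the restrictions of $a$ and $c$ to $U$. This gives

$$\int\big(e^{t\tilde J-z}-1\big)\,d\nu\le\Big(\frac12-1+\frac14\Big)\sum_{i\in U}\lambda_ic_i\le0.$$

Let $J_l$ and $z_l$ be these quantities for the $l$th leaf drawn. We have shown that $\exp\sum_{l\le n}(t\tilde J_l-z_l)$ is a nonnegative supermartingale in $n$, starting at one. Each vertex is decided once, so

$$\sum_lJ_l=T_a,\qquad\sum_lz_l=4Ht^2S_a\le tu/2.$$

By the maximal inequality, some partial sum of the $\tilde J_l$ reaches $u$ with probability at most $e^{-tu/2}$. The same holds with $-a$ in place of $a$.

Outside these two events, all partial sums lie in $(-u,u)$. Every increment then has $|\tilde J_l|<2u$, which forces $\tilde J_l=J_l$. Thus $|T_a|<u$. ∎

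### B.3 Proof of Proposition 5

For exponential leaves, $f_x^1(i)=\lambda_ip_i\mu_i(x)$ and $f_x^0(i)=\lambda_iq_i\mu_i(x)$. Let $\nu_x$ be the restriction of $\nu$ to leaves with centre $x$. Those of colour $\sigma$ that cover both $i$ and $j$ have measure $\min\{f_x^\sigma(i),f_x^\sigma(j)\}$.

Bound this minimum by the geometric mean, and use $\sqrt{p_ip_j}+\sqrt{q_iq_j}\le1$. We obtain

$$\nu_x\{A\ni i,j\}\le\sqrt{\lambda_i\lambda_j\,\mu_i(x)\mu_j(x)}, \tag{16}$$

$$\int_{A\ni i,j}|\sigma-p_i|\,|\sigma-p_j|\,d\nu_x\le\sqrt{\lambda_i\lambda_j\,v_iv_j\,\mu_i(x)\mu_j(x)}. \tag{17}$$

Summing (17) over $x$ and applying (13) proves (8).

Now take $X=R$, so that $\mu_i(x)\le e^{-d(i,x)}$. The symmetric matrix $(e^{-t\,d(i,j)})$ has operator norm at most $\chi(t)$. Hence

$$\operatorname{Var}(T_a)\le\sum_x\Big(\sum_i|a_i|\sqrt{v_i}\,e^{-d(i,x)/2}\Big)^2\le\chi(1/2)^2S_a.$$

The same calculation with (16) gives the first inequality of (14) with constant $\chi(1/2)^2$.

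For the second inequality, take $\beta=1/(4D)$, noting that $D\ge1$. Fix $a\in[-1,1]^R$ and a leaf with centre $x$. For $i\in A$ put $\alpha_i=|a_i|\,|\sigma-p_i|\le1$, and let $y=\sum_{i\in A}\alpha_i\ge|J_a|$. Assume $y>0$, and let $r$ be the smallest radius for which the $d$-ball about $x$ carries at least half of $y$.

The growth hypothesis gives $y\le2D(r+1)^k$, so $\beta y^{1/k}\le(r+1)/2$. By minimality of $r$, at least half of $y$ lies at distance $r$ or more from $x$. Therefore

$$J_a^2e^{\beta|J_a|^{1/k}}\le e^{1/2}\big(ye^{r/4}\big)^2\le7\Big(\sum_{i\in A}\alpha_ie^{d(i,x)/4}\Big)^2.$$

Expand the square, integrate using (17), and sum over $x$:

$$\int J_a^2e^{\beta|J_a|^{1/k}}d\nu\le7\sum_x\Big(\sum_i|a_i|\sqrt{\lambda_iv_i}\,e^{-d(i,x)/4}\Big)^2\le7\chi(1/4)^2\sum_i\lambda_ia_i^2v_i.$$

Lemma 8 applies with $H=7\chi(1/4)^2$ and gives the stated cap. ∎

### B.4 Proof of Proposition 6

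**Tapering.** For $B\subseteq R$ define

$$\psi_B(i)=\Big(1-\frac\varepsilon2\,d(i,R\setminus B)\Big)_+,$$

with $d(i,\emptyset)=\infty$. This function equals one outside $B$. Put $\psi(i)=\min_{B\in\Pi}\psi_B(i)$. The minimum is attained at the block containing $i$, and the hypothesis gives $\mathbb P\{\psi(i)=0\}\ge1-\varepsilon$.

Consider an edge $ij$ of $G[R]$ with $p_i\le p_j$, and write $\delta=(p_j-p_i)/2$. Between the two endpoints $dp/d\eta\ge\varepsilon(1-\varepsilon)\ge\varepsilon/2$, so $p_j-p_i\ge\varepsilon\ell_{ij}$. Consequently

$$|\psi_B(i)-\psi_B(j)|\le\delta\ \text{ for all }B,\qquad|\psi(i)-\psi(j)|\le\delta. \tag{18}$$

**Calibration.** The function $F_i(\theta)=\mathbb E(\theta-\psi(i))_+$ is strictly increasing and $1$-Lipschitz on $[0,\infty)$. It satisfies $F_i(0)=0$ and $F_i(1)\ge1-\varepsilon\ge p_i$. There is thus a unique $\theta_i\in(0,1]$ with $F_i(\theta_i)=p_i$.

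For the edge above, (18) gives

$$F_j(\theta_i+\delta)\le F_i(\theta_i+2\delta)\le p_i+2\delta=p_j.$$

Hence $\theta_j\ge\theta_i+\delta$. Index the leaf system by the subsets $B$ of $R$, and set

$$f_B^1(i)=\mathbb P\{B\in\Pi\}\,\big(\theta_i-\psi_B(i)\big)_+.$$

By (18) and $\theta_j\ge\theta_i+\delta$, we have $f_B^1(i)\le f_B^1(j)$. Since $\theta_i\le1$, the function $f_B^1$ vanishes outside $B$. It follows that $\sum_Bf_B^1(i)=F_i(\theta_i)=p_i$.

Define $f_B^0$ in the same way with $q_i$ in place of $p_i$. Then (5) and (6) hold with $\lambda_i=1$, and each leaf covers at most $b$ vertices.

**Variance and tails.** By (13), Cauchy–Schwarz and (12),

$$\operatorname{Var}(T_a)\le\int\Big(\sum_{i\in A}|a_i|\,|\sigma-p_i|\Big)^2d\nu\le b\int\sum_{i\in A}a_i^2(\sigma-p_i)^2\,d\nu=bS_a.$$

Cauchy–Schwarz also gives the first inequality of (14) with constant $b$. For $\|a\|_\infty\le1$ we have $|J_a|\le b$, so $\int J_a^2e^{|J_a|/b}\,d\nu\le e\,bS_a$. Lemma 8 with $k=1$, $H=3b$ and $\beta=1/b$ gives the cap $48b$. ∎
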